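# Sharp Spectral Norm Rates for Covariance Estimation by Truncated Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the covariance estimator that discards, separately for each pair of variables, the $k$ products of largest magnitude. Suppose that the data are $n$ centered Gaussian observations, that at most $n_2$ entries of each variable are corrupted, and that $\max\{1,2n_2\}\le k\le n/2$. We show that its worst-case expected relative error in spectral norm, over covariance matrices of effective rank at most an integer $r\ge2$, is of exact order
$$\sqrt{\frac rn}+\frac rn+\frac{kL}{n}\min\{r,L^2\}+\frac{r\,n_2L}{n},\qquad L=\log\frac{en}{k}.$$
Thus the truncation itself costs at most $(k/n)\log^3(en/k)$ in every dimension, and the cube is necessary. The main tool extends the Koltchinskii–Lounici covariance bound from the product $xy$ to all measurable kernels that are odd and of linear growth in each argument. Its proof uses Kadison–Singer paving. For well-conditioned sparse graphical models and a suitable range of $k$, we also show that the truncation term in the error of Robust CLIME is not multiplied by the degree of the graph.

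## 1 Introduction

Many estimators of Gaussian graphical models take a covariance estimate as their only input. When individual cells of the data matrix may be corrupted, it is natural to estimate each covariance separately by a robust method. Wang & Gu (2017) do so with the truncated inner product of Chen et al. (2013), which omits the $k$ largest of the $n$ products. They insert the resulting matrix $\widehat\Sigma$ into CLIME (Cai et al., 2011) and call the method Robust CLIME.

The number $k$ is chosen without knowing how many cells are corrupted, so a cautious user takes it large. Existing analyses bound each entry of $\widehat\Sigma$ and charge for every discarded product as if it were corrupted. Passing to the spectral norm then multiplies this charge by the dimension. It is not clear whether this loss is real. Each entry discards its own data-dependent set of rows, so $\widehat\Sigma$ is not the covariance matrix of a subsample and need not be positive semidefinite. This leads to our question: *what does the truncation itself cost in spectral norm?*

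In this paper, we answer the question up to absolute constants for centered Gaussian data and $\max\{1,2n_2\}\le k\le n/2$. On uncorrupted data, $\widehat\Sigma$ obeys the same dimension-free fluctuation bound as the sample covariance matrix. With $\epsilon=k/n$, its relative bias is $O(\epsilon\log^3(1/\epsilon))$, and this order is attained once the effective rank is at least of order $\log^2(1/\epsilon)$. Only the actual number $n_2$ of corruptions per variable has to be multiplied by the full effective rank.

Two arguments control the fluctuation. We first replace the random truncation thresholds by deterministic ones, and prove a concentration theorem for matrices built from general odd kernels. We then bound the error of this replacement through the trace of its fourth power, which involves only four variables at a time.

Section 2 discusses related work, and Section 3 defines the model and the estimators. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

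**Notation.** For a matrix $A$, we write $\|A\|_2$, $\|A\|_F$, $\|A\|_1$ and $\|A\|_{\max}$ for the spectral norm, the Frobenius norm, the largest absolute column sum and the largest absolute entry. The entrywise product is $\circ$. For a random variable, $\|\xi\|_{L^p}=(\mathbb E|\xi|^p)^{1/p}$. The letters $c,C$ and the relation $\lesssim$ refer to positive absolute constants unless stated otherwise.

## 2 Related Work

Guarantees for entrywise robust covariance estimators are usually given in the max norm. This includes truncated inner products (Chen et al., 2013; Wang & Gu, 2017), pairwise estimators under cellwise contamination (Loh & Tan, 2018), and elementwise truncation for heavy tails (Ke et al., 2019). For the spectral norm, Ke et al. turn to a different estimator, which truncates eigenvalues. Sharp dimension-free rates under whole-row outliers are known for estimators that are robust in every direction (Abdalla & Zhivotovskiy, 2022; Minasyan & Zhivotovskiy, 2023). These results do not concern $\widehat\Sigma$.

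For the Gaussian sample covariance matrix, Koltchinskii & Lounici (2017) proved that the expected relative error is of order $\sqrt{r/n}+r/n$, where $r$ is the effective rank. The closest work on nonlinear entrywise statistics concerns rank correlations. Wegkamp & Zhao (2016) and Han & Liu (2017) obtain effective-rank bounds with a logarithmic factor. Mitra & Zhang (2014) obtain the rate $\sqrt{d/n}+d/n$ in dimension $d$ by approximating the statistic with a product kernel $h(x)h(y)$. We borrow their idea of bounding terms controlled by the correlations in Frobenius norm. However, the kernel $xy\,\mathbf 1\{|xy|\le t\}$ is not a product even for independent variables, and our threshold is random.

Our proofs use the paving theorem of Marcus et al. (2015) and the moment inequalities of Boucheron et al. (2005). Lemma A.5 is an inequality of Hanson–Wright type. See Adamczak (2015) for ordinary quadratic forms in dependent variables, and Götze et al. (2019) for the method of iterating first-order moment inequalities.

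## 3 Problem Setup and Estimation Method

### 3.1 Problem Setup

Let $X\in\mathbb R^{n\times d}$ have independent $N(0,\Sigma)$ rows. The matrix $\Sigma$ may be singular, but $\sigma_j^2=\Sigma_{jj}>0$. Write $D=\operatorname{diag}(\sigma_j)$, let $R=(\rho_{jl})$ be the correlation matrix, and put $Z=XD^{-1}$. The effective rank is $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|_2\le d$.

We use the arbitrary corruption model of Wang & Gu (2017). After seeing $X$, an adversary replaces at most $n_2$ entries in each column, and we observe the result $\widetilde X$.

### 3.2 Estimation Method

For $u,v\in\mathbb R^n$, let $\langle u,v\rangle_k$ be the sum of the $n-k$ products $u_iv_i$ of smallest magnitude, with ties broken by index. Define
$$\widehat\Sigma_{jl}=\frac{\langle\widetilde X_{*j},\widetilde X_{*l}\rangle_k}{n-k},$$
and let $\widehat\Sigma^\circ$ be the same matrix computed from $X$. Throughout,
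$$\max\{1,2n_2\}\le k\le n/2,\qquad \epsilon=k/n,\qquad L=\log(e/\epsilon).\tag{3.1}$$
Wang and Gu take $k=n_2$, which suits whole-row outliers. With a separate budget for each column, $2n_2$ products can be altered in one entry. The condition $k\ge2n_2$ is therefore needed to keep that entry bounded.

Robust CLIME solves, for each $j$,
$$\widehat\theta_j\in\operatorname*{argmin}_\theta\|\theta\|_1\quad\text{subject to}\quad\|\widehat\Sigma\theta-e_j\|_\infty\le\lambda .$$
We let $\widehat\Theta$ be a symmetric matrix closest to $[\widehat\theta_1,\dots,\widehat\theta_d]$ in $\|\cdot\|_1$.

## 4 Main Results

Define the increasing function
$$\Psi(r)=\sqrt{\frac rn}+\frac rn+\epsilon L\min\{r,L^2\}+\frac{r\,n_2L}{n}.$$
The first two theorems identify $\Psi$ as the worst-case rate of $\widehat\Sigma$.

**Theorem 4.1.** Assume (3.1) and put $r=r(\Sigma)$. Then
$$\mathbb E\|\widehat\Sigma^\circ-\mathbb E\widehat\Sigma^\circ\|_2\le C\|\Sigma\|_2\Big(\sqrt{\frac rn}+\frac rn\Big).\tag{4.1}$$
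Moreover, for every adversary,
$$\mathbb E\|\widehat\Sigma-\Sigma\|_2\le C\|\Sigma\|_2\Psi(r).$$

**Theorem 4.2.** Assume (3.1) and let $r\ge2$ be an integer. There are a correlation matrix $\Sigma$ of dimension at most $r$ and an adversary altering at most $n_2$ rows such that
$$\mathbb E\|\widehat\Sigma-\Sigma\|_2\ge c\|\Sigma\|_2\Psi(r).$$

**Remark 4.3.** The bias of a single standardized entry is $O(\epsilon L)$. It is roughly linear in the correlation $\rho$ up to $|\rho|\approx1/L$, and then saturates. A well-conditioned correlation matrix can have about $L^2$ entries of this size in each row. Their signs can cancel before saturation and fail to cancel afterwards. This is the source of the rate $\epsilon L^3$.

**Corollary 4.4.** Assume (3.1) and put $r=r(\Sigma)$. If $r\le n$, $kL^3\lesssim\sqrt{nr}$ and $n_2L\lesssim\sqrt{n/r}$, then
$$\mathbb E\|\widehat\Sigma-\Sigma\|_2\lesssim\|\Sigma\|_2\sqrt{r/n}.$$
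If $n_2=0$, the expected relative error tends to zero whenever $r/n\to0$ and $k/n\to0$.

**Remark 4.5.** One can also compare $\widehat\Sigma$ entrywise with the sample covariance matrix and then apply the Koltchinskii–Lounici bound. This gives $\sqrt{r/n}+r/n+r\epsilon L$, and yields the clean rate only for $kL\lesssim\sqrt{n/r}$. Corollary 4.4 enlarges the bound on $k$ by a factor $r/L^2$. When $k$ is comparable to $n_2$, Theorem 4.2 shows that the entrywise argument is already sharp.

The bound (4.1) rests on the following result, in which every entry may have its own kernel.

**Theorem 4.6.** Let $K_{jl}:\mathbb R^2\to\mathbb R$ be measurable functions that are odd in each argument and satisfy $|K_{jl}(x,y)|\le(1+|x|)(1+|y|)$. Put
$$H_{jl}=\frac{\sigma_j\sigma_l}{n}\sum_{i=1}^n\big(K_{jl}(Z_{ij},Z_{il})-\mathbb EK_{jl}(Z_{ij},Z_{il})\big).$$
Then, with $r=r(\Sigma)$, for every $p\ge2$,
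$$\big\|\,\|H\|_2\big\|_{L^p}\le C\|\Sigma\|_2\Big(\sqrt{\frac{r+p}{n}}+\frac{r+p}{n}\Big).$$

**Remark 4.7.** The choice $K_{jl}(x,y)=xy$ recovers the Euclidean Koltchinskii–Lounici upper bound. The theorem also covers hard truncation and clipping of products at arbitrary deterministic levels. It requires no continuity, positivity or low rank of the kernels.

Finally, we return to graphical models, under the conditions used by Wang & Gu (2017).

**Assumption 4.8.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The matrix $\Theta=\Sigma^{-1}$ has at most $s$ nonzero entries per column, and $\|\Theta\|_1\le M$.

**Theorem 4.9.** Assume (3.1), Assumption 4.8, $d\ge2$ and $k\ge\log d$. There are constants $c,C$ depending only on $\kappa$ with the following property. If
$$M\epsilon L^3\le c\qquad\text{and}\qquad\lambda\ge CM\Big(\sqrt{\frac{\log d}{n}}+\frac{n_2L}{n}\Big),$$
then, with probability at least $1-C/d$,
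$$\|\widehat\Theta-\Theta\|_2\le C\big(Ms\lambda+M^2\epsilon L^3\big).$$

**Remark 4.10.** For the smallest permitted $\lambda$, the bound is of order
$$M^2\big(s\sqrt{\log d/n}+sn_2L/n+\epsilon L^3\big).$$
In the bound of Wang and Gu, a truncation number $k$ contributes $M^2sk\log d/n$. Here its contribution is not multiplied by $s$. Under the hypotheses above, the clean rate holds when $n_2L\lesssim\sqrt{n\log d}$ and $kL^3\lesssim s\sqrt{n\log d}$.

## 5 Conclusions and Future Work

We determined the worst-case spectral error of the truncated inner product estimator for centered Gaussian data. The cost of truncation is bounded independently of the dimension, whereas the cost of corruption grows with the effective rank. The lower bound concerns this estimator and is not a minimax statement. Theorem 4.1 is a bound in expectation, and we have not proved exponential deviation bounds for the error caused by the random thresholds.

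## A Proofs of the Main Results

### A.1 Preliminaries

Let $y_1,\dots,y_n\ge0$ be i.i.d. with $\mathbb Ee^{y_1/4}\le2$. Write $\sum_{\rm top}$ for a sum over the $k$ largest, and $A$ for their average. Then
$$\mathbb P(A>8L+4x/k)\le e^{-x},\qquad \frac1n\mathbb E\sum_{\rm top}y_i^m\lesssim\epsilon L^m\quad(m=1,2,3).\tag{A.1}$$
The first bound is a union bound over the $\binom nk\le e^{kL}$ subsets. The second follows from $y^m\le(8L)^m+y^m\mathbf 1\{y>8L\}$.

For a pair $e=(j,l)$, put $q_i^e=Z_{ij}Z_{il}$. We omit $e$ when it is clear. The bounds (A.1) apply to $y_i=|q_i^e|$, and we write $A_e$ for the corresponding average. If the correlation $\rho$ of the pair satisfies $|\rho|<1$, the bivariate normal density gives
$$\mathbb E\big[q_i\,\big|\,|q_i|\big]=|q_i|\tanh\frac{\rho|q_i|}{1-\rho^2}.\tag{A.2}$$

Define $t_e\le4L$ by $\mathbb P(|q_1^e|>t_e)=\epsilon$, and set
$$\omega_i^e=\mathbf 1\{|q_i^e|>t_e\}-\mathbf 1\{|q_i^e|\text{ is among the $k$ largest}\},\qquad\Delta_e=\sum_iq_i^e\omega_i^e .$$
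Then
$$\langle Z_{*j},Z_{*l}\rangle_k=\sum_iq_i^e\mathbf 1\{|q_i^e|\le t_e\}+\Delta_e.\tag{A.3}$$
The two sets of indices in the definition of $\omega^e$ are nested. Hence $\sum_i|\omega_i^e|=|N_e-k|$ with $N_e\sim\mathrm{Bin}(n,\epsilon)$. Also, $|q_i^e|\le t_e+A_e$ whenever $\omega_i^e\ne0$. By Cauchy–Schwarz and (A.1),
$$\Big\|\sum_i|\omega_i^e|(1+|q_i^e|)^4\Big\|_{L^4}\lesssim\sqrt k\,L^4\lesssim\sqrt n.\tag{A.4}$$

Let $\varphi(\rho)=n^{-1}\mathbb E\sum_{\rm top}q_i$, where the largest products are selected by magnitude. This function is odd, and
$$\mathbb E\widehat\Sigma^\circ_{jl}-\Sigma_{jl}=\sigma_j\sigma_l\,\frac{\epsilon\rho_{jl}-\varphi(\rho_{jl})}{1-\epsilon}.\tag{A.5}$$

The next three lemmas are proved in Appendix B.

**Lemma A.1.** We have $|\varphi|\lesssim\epsilon L$. Moreover, $\mathbb E\widehat\Sigma^\circ=\gamma\Sigma+E$, where $|\gamma-1|\lesssim\epsilon L^2$ and $|E_{jl}|\lesssim\epsilon L^3\sigma_j\sigma_l\rho_{jl}^2$.

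**Lemma A.2.** For every adversary and every $e=(j,l)$, we have $|\widehat\Sigma_{jl}-\widehat\Sigma^\circ_{jl}|\le8\sigma_j\sigma_ln_2A_e/n$.

**Lemma A.3.** Put $\Delta'_e=\Delta_e\mathbf 1\{|\rho_e|\le1/6\}$. Take four indices, not necessarily distinct, and label them $1,2,3,4$. Let $\alpha\ge\beta$ be the two largest of the six numbers $|\rho_{ab}|$ with $a<b$. Then
$$|\mathbb E\,\Delta'_{12}\Delta'_{23}\Delta'_{34}\Delta'_{41}|\lesssim1+n\alpha^2+n^2\alpha^2\beta^2 .$$

### A.2 Proof of Theorem 4.1

Theorem 4.6 bounds the fluctuation of the first sum in (A.3). To obtain (4.1), it therefore suffices to prove
$$\mathbb E\|D\Delta D\|_2\lesssim\|\Sigma\|_2(\sqrt{nr}+r).\tag{A.6}$$
By Jensen's inequality, this also bounds $\|\mathbb E\,D\Delta D\|_2$.

By (A.4) and $\mathbf 1\{|\rho|>1/6\}\le36\rho^2$,
$$\mathbb E\|D(\Delta-\Delta')D\|_F^2\lesssim n\sum_{j,l}\sigma_j^2\sigma_l^2\rho_{jl}^2=n\operatorname{tr}\Sigma^2\le nr\|\Sigma\|_2^2.$$

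Next, draw four indices independently with probabilities $p_j=\sigma_j^2/\operatorname{tr}\Sigma$. For every $j$,
$$\sum_lp_l\rho_{jl}^2=\frac{(\Sigma^2)_{jj}}{\Sigma_{jj}\operatorname{tr}\Sigma}\le\frac1r.$$
Any two distinct edges on four labelled vertices form a forest. Summing over a leaf and then over a leaf of the remaining edge shows that the product of their squared correlations has mean at most $r^{-2}$. Thus $\alpha^2$ has mean at most $6/r$, and $\alpha^2\beta^2$ has mean at most $15/r^2$. Lemma A.3 gives
$$\mathbb E\operatorname{tr}(D\Delta'D)^4\lesssim(\operatorname{tr}\Sigma)^4\Big(1+\frac nr+\frac{n^2}{r^2}\Big)\le\|\Sigma\|_2^4(r+\sqrt{nr})^4 .$$
Since $\Delta'$ is symmetric, (A.6) follows.

For the bias, Lemma A.1 bounds $|E_{jl}|$ by a multiple of $\epsilon L^3(\Sigma\circ R)_{jl}$. The matrix $\Sigma\circ R$ has nonnegative entries, and $\|\Sigma\circ R\|_2\le\|\Sigma\|_2$ by the Schur product theorem. Hence
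$$\|\mathbb E\widehat\Sigma^\circ-\Sigma\|_2\lesssim\epsilon L^3\|\Sigma\|_2.$$
By (A.5) and $|\varphi|\lesssim\epsilon L$, the same norm is also $O(\epsilon L\operatorname{tr}\Sigma)$.

Finally, Lemma A.2 and (A.1) give $\mathbb E\|\widehat\Sigma-\widehat\Sigma^\circ\|_F\lesssim(n_2L/n)\operatorname{tr}\Sigma$. Adding the three bounds proves the theorem. Corollary 4.4 follows by substitution. ∎

### A.3 Proof of Theorem 4.2

It suffices to attain each term of $\Psi(r)$ separately.

**Sampling terms.** Put $m=\lfloor r/2\rfloor$ and $\Sigma=I_{2m}$, and use no corruption. Let $B$ be an off-diagonal $m\times m$ block of $\widehat\Sigma$. Choose $c_0$ so that $\mathbb P(|q_1|\le c_0)=1/4$. At least $n/2$ products are retained, so
$$\mathbb E\sum_{\rm retained}|q_i|\ge c_0n/4.$$
Given all magnitudes, the signs of the data are independent and uniform. Khintchine's inequality and Cauchy–Schwarz therefore give $\mathbb E|B_{jl}|\gtrsim n^{-1/2}$. Applying Jensen's inequality to one column yields $\mathbb E\|B\|_2\gtrsim\sqrt{m/n}$.

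Let $\eta_i,\eta_i'\in\{\pm1\}^m$ be the signs in the two halves of row $i$. Then
$$nm\,\mathbb E\|B\|_2\ge\mathbb E\sum_i\eta_i^\top B\eta_i'=\frac{m^2}{n-k}\,\mathbb E\sum_{\rm retained}|q_i|\gtrsim m^2.$$
Thus $\mathbb E\|B\|_2\gtrsim m/n$ as well.

**Corruption term.** For a standard normal $\xi$, define $\tau$ by $\mathbb P(\xi^2>\tau)^2=4\epsilon/3$. Gaussian tail bounds and $\epsilon\le1/2$ give $\tau\gtrsim L$. By the inequality of Šidák (1967), $\mathbb P(|q_1|>\tau)\ge4\epsilon/3$ for every correlation. A binomial variable with mean at least the integer $k$ is at least $k$ with probability at least $1/2$. Consequently:

$(*)$ Among any fixed set of at least $3n/4$ clean products, at least $k$ exceed $\tau$ in magnitude with probability at least $1/2$.

Keep $\Sigma=I_{2m}$ and replace the first $n_2\le n/4$ rows by $\sqrt\tau(1,\dots,1)$. In an entry of $B$, the clean products contribute mean zero by symmetry. The planted products are positive, and by $(*)$ they are all retained with probability at least $1/2$. Hence $\mathbb EB_{jl}\ge n_2\tau/(2n)$. Testing against constant vectors gives $\mathbb E\|B\|_2\gtrsim mn_2L/n$.

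**Truncation term.** Use no corruption and put $\ell=\min\{r,L^2\}$. By (A.2), $(*)$ and Lemma A.1, there are absolute constants $c_1,C_1$ such that
$$\varphi(1/L)\ge\tfrac12\epsilon\tau\tanh(\tau/L)\ge c_1\epsilon L,\qquad|\varphi|\le C_1\epsilon L.$$

Fix a large absolute constant $Q$, then a sufficiently small absolute constant $c_2\le1/2$, and set $m=\lfloor c_2\ell\rfloor$. Suppose first that $m\ge1$, so that $L^2\ge1/c_2$. Let $P$ be an $m\times m$ matrix with independent entries, equal to $Q/L$ with probability $1/(Q+1)$ and to $-1/L$ otherwise. The entries are centered and bounded, so a standard net argument gives
$$\mathbb E\|P\|_2\le CQ\sqrt m/L\le1/6.$$
By Markov's inequality, some realization has $\|P\|_2\le1/2$ and a proportion at most $3/(Q+1)$ of positive entries. Fix it and put
$$\Sigma=\begin{pmatrix}I&P\\P^\top&I\end{pmatrix}.$$
This is a correlation matrix of dimension at most $r$, with $\|\Sigma\|_2\le3/2$.

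By (A.5), the bias at a negative entry of $P$ is at least $c_1\epsilon L-\epsilon/L\ge c_1\epsilon L/2$. At a positive entry it is at least $-2C_1\epsilon L$. For large $Q$, the average over the block is at least $c_1\epsilon L/4$. Hence
$$\|\mathbb E\widehat\Sigma-\Sigma\|_2\gtrsim m\epsilon L\gtrsim\ell\epsilon L.$$

If $m=0$, then $\ell\lesssim1$, and we take $d=1$ and $\Sigma=1$. Select $k$ disjoint groups of $\lfloor n/k\rfloor\ge2$ observations. The sum of the $k$ largest squares dominates the sum of the group maxima, so
$$\varphi(1)/\epsilon\ge\mathbb E\max_{i\le\lfloor n/k\rfloor}Z_{i1}^2\ge1+cL.$$
By (A.5), the absolute bias is at least $c\epsilon L$. ∎

### A.4 Proof of Theorem 4.6

We need two further lemmas.

**Lemma A.4 (Marcus et al., 2015).** Suppose every column of a matrix $B$ has Euclidean norm at most $b$. For every integer $m\ge1$, its columns can be partitioned into sets $S_1,\dots,S_m$ such that
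$$\|B_{*S_a}\|_2\le\|B\|_2/\sqrt m+b\quad\text{for all }a.$$

This is their Corollary 1.5, after rescaling the columns and adding short vectors to complete them to a decomposition of the identity.

**Lemma A.5.** Let $z\sim N(0,R)$, where $R$ is a correlation matrix with $\|R\|_2\le8$. Let the kernels be as in Theorem 4.6, and let $\|u\|_2,\|v\|_2\le1$. Then $F=\sum_{j,l}u_jv_lK_{jl}(z_j,z_l)$ satisfies
$$\|F-\mathbb EF\|_{L^p}\le Cp\quad\text{for all }p\ge2.$$

We first reduce the theorem to unit variances. By continuity in the $\sigma_j$ and homogeneity, we may assume that each $\sigma_j^2$ is a positive integer. Let $J$ be the linear map that replaces coordinate $j$ by $\sigma_j^2$ copies, each divided by $\sigma_j$. Then $J^\top J=I$. Give the copies the kernels of their originals. This replaces $\Sigma$ and $H$ by $J\Sigma J^\top$ and $JHJ^\top$, preserving both spectral norms and the trace of $\Sigma$. We may therefore assume $\Sigma=R$. Put $\nu=\|R\|_2\ge1$, so that $d=r\nu$.

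Apply Lemma A.4 to $R^{1/2}$ with $m=\lceil\nu\rceil$. Every part satisfies $\|R_{S_aS_a}\|_2\le4$. Subdivide the parts until each has at most $\lceil r\rceil$ elements. There are now at most $3\nu$ parts. Since $R\succeq0$, its restriction to the union of any two parts has norm at most $8$.

Take unit vectors $u,v$ supported on $S_a,S_b$. By Lemma A.5, $u^\top Hv$ is an average of $n$ independent centered variables with bounded sub-exponential norms. Bernstein's inequality and two $1/4$-nets, each of size at most $9^{\lceil r\rceil}$, give
$$\big\|\,\|H_{S_aS_b}\|_2\big\|_{L^p}\lesssim\sqrt{\frac{r+p}{n}}+\frac{r+p}{n}.$$
Finally, $\|H\|_2^2\le\sum_{a,b}\|H_{S_aS_b}\|_2^2$, and this sum has at most $9\nu^2$ terms. Minkowski's inequality in $L^{p/2}$ finishes the proof. ∎

### A.5 Proof of Theorem 4.9

Here constants may depend on $\kappa$. Note that $M\ge1/\kappa$. Put $\bar\Sigma=\mathbb E\widehat\Sigma^\circ=\gamma\Sigma+E$. Since $\sum_l\rho_{jl}^2\le\|R\|_2\le\kappa^2$, Lemma A.1 gives $\|E\|_1\lesssim\epsilon L^3$. As $M\epsilon L^3$ is small, a Neumann series shows that $\bar\Theta=\bar\Sigma^{-1}$ exists and satisfies
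$$\|\bar\Theta-\Theta\|_1\lesssim M^2\epsilon L^3,\qquad\|\bar\Theta\|_1\lesssim M.$$

Because $k\ge\log d$, Bernstein's inequality and (A.1) show that the following hold for all pairs $e$, with probability at least $1-C/d$:

- The first sum in (A.3) is within $C\sqrt{n\log d}$ of its mean.
- $|N_e-k|\lesssim\sqrt{k\log d}$.
- $A_e\lesssim L$.

On this event, $|\Delta_e|\lesssim\sqrt{k\log d}\,L\lesssim\sqrt{n\log d}$. Also $|\mathbb E\Delta_e|\lesssim\sqrt n$ by (A.4). Together with Lemma A.2, these bounds give
$$\|\widehat\Sigma-\bar\Sigma\|_{\max}\lesssim\sqrt{\log d/n}+n_2L/n.$$

Thus $\|\widehat\Sigma-\bar\Sigma\|_{\max}\|\bar\Theta\|_1\le\lambda$, so every column $\bar\theta_j$ of $\bar\Theta$ is feasible. We now follow the argument of Cai et al. (2011). Feasibility implies $\|\widehat\theta_j\|_1\le\|\bar\theta_j\|_1$. For $h=\widehat\theta_j-\bar\theta_j$, we obtain $\|\bar\Sigma h\|_\infty\le2\lambda$, and hence $\|h\|_\infty\lesssim M\lambda$. If $S$ is the support of $\Theta_{*j}$, then
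$$\|h\|_1\le2\|h_S\|_1+2\|(\bar\theta_j)_{S^c}\|_1\lesssim Ms\lambda+M^2\epsilon L^3.$$
Add the bound on $\|\bar\Theta-\Theta\|_1$. Symmetrization at most doubles the error in $\|\cdot\|_1$, and this norm dominates the spectral norm for symmetric matrices. ∎

## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma A.1

The bound on $|\varphi|$ follows from (A.1). Put $a(\rho)=n^{-1}\mathbb E\sum_{\rm top}q_i^2\lesssim\epsilon L^2$. For $|\rho|\le1/2$, equation (A.2) and $|\tanh x-x|\le x^2$ give
$$|\varphi(\rho)-\rho a(\rho)|\lesssim\frac{\rho^2}{n}\mathbb E\sum_{\rm top}(|q_i|^2+|q_i|^3)\lesssim\epsilon L^3\rho^2.$$

Couple the products as $q_i(\rho)=x_i(\rho x_i+\sqrt{1-\rho^2}\,y_i)$, with independent standard normal $x_i,y_i$. Then
$$|q_i(\rho)^2-q_i(0)^2|\lesssim|\rho|(x_i^2+y_i^2)^2.$$
The sum of the $k$ largest coordinates is monotone and subadditive. Applying (A.1) to $x_i^2+y_i^2$ therefore gives $|a(\rho)-a(0)|\lesssim|\rho|\epsilon L^2$. Hence
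$$|\varphi(\rho)-a(0)\rho|\lesssim\epsilon L^3\rho^2.$$
For $|\rho|>1/2$, this follows directly from the bounds on $\varphi$ and $a(0)$. Take $\gamma=(1-a(0))/(1-\epsilon)$ in (A.5). ∎

### B.2 Proof of Lemma A.2

Let $y_{(1)}\ge\dots\ge y_{(n)}$ be the ordered clean magnitudes $|q_i^e|$. Alter the at most $2n_2$ affected products one at a time. After $h$ alterations, every retained product has magnitude at most $y_{(k+1-h)}$. Each alteration removes at most one value from the retained multiset and inserts at most one. The total change in the truncated sum is therefore at most
$$2\sum_{h=1}^{2n_2}y_{(k+1-h)}\le4n_2A_e .$$
The last inequality holds because the sum runs over the $2n_2$ smallest of the $k$ largest magnitudes. Multiply by $\sigma_j\sigma_l/(n-k)$. ∎

### B.3 Proof of Lemma A.3

**The case $\alpha>1/6$.** Suppose $|\rho_e|\le1/6$ and condition on $(|q_i^e|)_i$. The signs of the products are independent, with means $O(|\rho_e||q_i^e|)$ by (A.2). Separate $\Delta_e$ into its conditional mean and a centered sum, and apply (A.4). This gives
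$$\|\Delta_e\|_{L^4}\lesssim n^{1/4}+|\rho_e|\sqrt n.$$
If one of the four cycle edges has absolute correlation above $1/6$, the product in the lemma vanishes. Otherwise $\alpha$ is attained off the cycle, and every cycle edge has absolute correlation at most $\beta$. Hölder's inequality then gives the bound $C(n+n^2\beta^4)$, which suffices because $\alpha>1/6$.

**The case $\alpha\le1/6$.** The four indices are now distinct, and their correlation matrix has eigenvalues in $[1/2,3/2]$. Let $z_i\in\mathbb R^4$ be row $i$ restricted to these indices. We first record two facts.

First, put $\delta_a=\max_{b\ne a}|\rho_{ab}|$. Given $|z_{ia}|$ and the other three coordinates, the sign of $z_{ia}$ has mean $\tanh(|z_{ia}|\mu/v)$. Here $\mu$ and $v$ are the conditional mean and variance of $z_{ia}$ given the other coordinates, so $|\mu|\lesssim\delta_a\|z_i\|_2$ and $v\ge1/2$. Let $\mathcal F$ be generated by all the magnitudes $|z_{ia}|$. If a monomial $\chi$ in the signs of row $i$ contains the sign of $z_{ia}$ exactly once, it follows that
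$$|\mathbb E[\chi\mid\mathcal F]|\lesssim\delta_a\|z_i\|_2^2.\tag{B.1}$$

Second, each cycle edge $e$ satisfies
$$\Big\|\sum_i|\omega_i^e|(1+\|z_i\|_2)^8\Big\|_{L^4}\lesssim\sqrt n.\tag{B.2}$$
To see this, take $e=(1,2)$. Given $q=z_{i1}z_{i2}$, the variable $h=z_{i1}^2+z_{i2}^2$ has density proportional to
$$e^{-h/(2(1-\rho_e^2))}(h^2-4q^2)^{-1/2},\qquad h>2|q|.$$
Its ratio to $e^{-h/2}$ is decreasing. Thus $h-2|q|$ is stochastically smaller than an exponential variable of mean $2$. The other two coordinates are linear combinations of the first two, with bounded coefficients, plus independent Gaussian noise. Hence
$$\mathbb E\big[(1+\|z_i\|_2)^{32}\,\big|\,|q|\big]\lesssim(1+|q|)^{16}.$$
Conditional Minkowski and (A.4) prove (B.2).

Expand the product of the four sums $\Delta_e$. Group its terms by the partition of the cycle edges that records which row indices coincide. The weights $\omega_i^e$ are $\mathcal F$-measurable, and different rows remain independent given $\mathcal F$.

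*Partitions with $m\ge2$ blocks.* Each block contains an edge $(a,a+1)$ but not its predecessor $(a-1,a)$, with labels read modulo $4$. The sign at $a$ therefore occurs exactly once in that block. Different blocks give different vertices $a$. By (B.1), the absolute conditional expectation of this group is at most a product of $m$ factors of the form
$$C\delta_a\sum_i|\omega_i^{(a,a+1)}|(1+\|z_i\|_2)^8.$$
At most two vertices have $\delta_a>\beta$. Hölder's inequality and (B.2) therefore bound the contribution by $C\alpha^2\beta^{m-2}n^{m/2}$. For $m=2,3,4$, this is $O(n\alpha^2+n^2\alpha^2\beta^2)$.

*The partition with one block.* The product of the four values $q_1^e$ equals $(q_1^{12})^2(q_1^{34})^2$. The contribution is therefore at most
$$n\,\mathbb E\big[(q_1^{12})^2(q_1^{34})^2|\omega_1^{12}||\omega_1^{34}|\big].\tag{B.3}$$
Let $U^e$ be the upper tail probability of $|q^e|$ evaluated at $|q_1^e|$. It is uniform on $(0,1)$, and $|q_1^e|\le4\log(2/U^e)$. Given row $1$, the probability that $\omega_1^e\ne0$ is $\psi(U^e)$, where
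$$\psi(u)=\begin{cases}\mathbb P(\mathrm{Bin}(n-1,u)\ge k),&u<\epsilon,\\ \mathbb P(\mathrm{Bin}(n-1,u)\le k-1),&u>\epsilon.\end{cases}$$
Chernoff's method with parameter $1/\sqrt k$ gives
$$\psi(u)\le\exp\Big(1-\frac{|nu-k|}{2\sqrt k}\Big).$$

Put $f_e=(q_1^e)^2\psi(U^e)^{1/2}$. Splitting the following integral at $\epsilon/2$, we obtain
$$\mathbb Ef_e+\mathbb Ef_e^2\lesssim\int_0^1\log^4(2/u)\,e^{-|nu-k|/(4\sqrt k)}\,du\lesssim\frac{L^4\sqrt k}{n}\lesssim n^{-1/2}.$$
By conditional Cauchy–Schwarz, (B.3) is at most $n\mathbb Ef_{12}f_{34}$.

The maximal correlation between functions of two jointly Gaussian vectors equals their largest canonical correlation (Janson, 1997, Chapter 10). For the pairs $(1,2)$ and $(3,4)$, this is at most $3\alpha$. Consequently,
$$n\mathbb Ef_{12}f_{34}\lesssim1+\alpha\sqrt n\lesssim1+n\alpha^2.$$
Summing over the partitions proves the lemma. ∎

### B.4 Proof of Lemma A.5

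Write $w(x)=1+|x|$. Gaussian concentration for Lipschitz functions gives, for every vector $a$ and $p\ge2$,
$$\Big\|\Big(\sum_ja_j^2w(z_j)^2\Big)^{1/2}\Big\|_{L^p}\lesssim\|a\|_2+\sqrt p\,\|a\|_\infty,\tag{B.4}$$
$$\Big\|\sum_j|a_j|w(z_j)\Big\|_{L^p}\lesssim\|a\|_1+\sqrt p\,\|a\|_2.\tag{B.5}$$

**Step 1: A moment inequality.** In this step, let $z$ be Gaussian with any mean and with covariance eigenvalues in $[1/2,3/2]$. Write $z=Y+W$, where $W\sim N(0,I/2)$ is independent of the Gaussian vector $Y$ and $\operatorname{Cov}(Y)\preceq I$. Let $W'$ be an independent copy of $W$, and put $z'=Y+W'$. Let $z^{(j)}$ be $z$ with coordinate $j$ replaced by $z'_j$. Both $z'$ and $z^{(j)}$ have the law of $z$.

For measurable $f$ of polynomial growth, set $V=\sum_j(f(z)-f(z^{(j)}))^2$. We claim that
$$\|f(z)-\mathbb Ef(z)\|_{L^p}\lesssim\sqrt p\,\|\sqrt V\|_{L^p},\qquad p\ge2.\tag{B.6}$$

For independent coordinates, this inequality follows from Theorem 2 of Boucheron et al. (2005). Applying it conditionally on $Y$ bounds $f(z)-g(Y)$, where $g(Y)=\mathbb E[f(z)\mid Y]$. The function $g$ is smooth, and
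$$\partial_jg(Y)=2\mathbb E[W_jf(z)\mid Y]=2\mathbb E\big[W_j\big(f(z)-f(z^{(j)})\big)\mid Y\big].$$
Thus $\|\nabla g(Y)\|_2^2\le2\mathbb E[V\mid Y]$. The Gaussian moment inequality
$$\|g(Y)-\mathbb Eg(Y)\|_{L^p}\lesssim\sqrt p\,\big\|\|\nabla g(Y)\|_2\big\|_{L^p}$$
(Pisier, 1986) completes the proof of (B.6).

**Step 2: Well-conditioned correlations.** Suppose $\|R-I\|_2\le1/2$ and $K_{jj}=0$ for all $j$. Split $u=u^\sharp+u^\flat$, where $u^\sharp$ contains the coordinates of magnitude greater than $p^{-1/2}$. Then $u^\sharp$ has at most $p$ nonzero entries, $\|u^\sharp\|_1\le\sqrt p$, and $\|u^\flat\|_\infty\le p^{-1/2}$. Split $v$ in the same way, and define
$$G_j(z)=\sum_{l\ne j}v_l^\flat K_{jl}(z_j,z_l)/w(z_j).$$
We first show that
$$\|G_j(z)\|_{L^{3p}}\lesssim\sqrt p.\tag{B.7}$$

Given $z_j$, the other coordinates have means $\rho_{jl}z_j$ and covariance eigenvalues in $[1/2,3/2]$. If $h$ is odd with $|h|\le w$, and $\xi$ is centered normal with variance in $[1/2,1]$, then
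$$|\mathbb Eh(\mu+\xi)|\lesssim|\mu|.$$
For $|\mu|\ge1$ this follows from the growth bound. For $|\mu|\le1$, the expectation vanishes at $\mu=0$ and has bounded derivative. Therefore
$$|\mathbb E[G_j\mid z_j]|\lesssim|z_j|\sum_l|v_l||\rho_{jl}|\lesssim|z_j|.$$
Now apply (B.6) conditionally on $z_j$. The increment in coordinate $l$ is at most $|v_l^\flat|(w(z_l)+w(z_l'))$. Integrating over $z_j$ and using (B.4) proves (B.7).

Write $F(u,v)$ to show the dependence on the two vectors. The growth bound, Cauchy–Schwarz and (B.5) give $\|F(u^\sharp,v^\sharp)\|_{L^p}\lesssim p$. Next,
$$|F(u^\sharp,v^\flat)|\le\Big(\sum_j|u_j^\sharp|w(z_j)\Big)\max_{j:\,u_j^\sharp\ne0}|G_j(z)|.$$
The maximum has at most $p$ terms, so its $L^{2p}$ norm is at most $Cp^{1/(2p)}\sqrt p\lesssim\sqrt p$. Hence $\|F(u^\sharp,v^\flat)\|_{L^p}\lesssim p$. The same argument applies to $F(u^\flat,v^\sharp)$.

For $F(u^\flat,v^\flat)$, use (B.6). The increment in coordinate $j$ is
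$$u_j^\flat\big(w(z_j)G_j(z)-w(z_j')G_j(z^{(j)})\big),$$
plus an analogous term with the roles of $u$ and $v$ exchanged. It therefore suffices to show that $\|B\|_{L^p}\lesssim\sqrt p$ for
$$B^2=\sum_j(u_j^\flat)^2w(\zeta_j)^2g_j^2,$$
whenever $\zeta\sim N(0,R)$ and each $g_j$ has the law of $G_j(z)$. No independence is assumed here.

Put $\Gamma=\sum_j(u_j^\flat)^2w(\zeta_j)^2$. By (B.4), $\|\sqrt\Gamma\|_{L^{3p}}\lesssim1$. Jensen's inequality, Hölder's inequality with exponents $3,3,3$, and (B.7) give
$$\mathbb EB^p\le\sum_j(u_j^\flat)^2\,\mathbb E\big[\Gamma^{p/2-1}w(\zeta_j)^2|g_j|^p\big]\le C^pp^{p/2}.$$
This proves the lemma in the well-conditioned case.

**Step 3: General correlations.** Put $\delta=1/64$. Call $(j,l)$ *strong* if $\rho_{jl}^2>\delta/2$, and *weak* otherwise. Diagonal pairs are strong. Since $\sum_l\rho_{jl}^2\le8$, each index has at most $16/\delta$ strong partners. The contribution of strong pairs to $|F|$ is therefore at most
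$$\frac{16}{\delta}\Big(\sum_ju_j^2w(z_j)^2\Big)^{1/2}\Big(\sum_lv_l^2w(z_l)^2\Big)^{1/2}.$$
By (B.4), its $L^p$ norm is $O(p)$.

We cover the weak pairs by random well-conditioned sets, chosen independently of $z$. Include each index in $S_0$ independently with probability $\theta=\delta/64$, and put
$$S=\Big\{j\in S_0:\sum_{l\in S_0\setminus\{j\}}\rho_{jl}^2\le\delta\Big\}.$$
Condition on a weak pair $j,l$ belonging to $S_0$. The other indices contribute mean at most $\delta/8$ to the sum for $j$. By Markov's inequality, $j\notin S$ with conditional probability at most $1/4$. The same holds for $l$, so $\mathbb P(j,l\in S)\ge\theta^2/2$.

The matrix $R_{SS}-I$ has norm at most $7$, and its columns have norm at most $1/8$. Lemma A.4 with $m=56^2$ partitions these columns into blocks of norm at most $1/4$. Let $T$ be the union of two parts chosen independently and uniformly. Then $\|R_{TT}-I\|_2\le1/2$ always, and every weak pair satisfies
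$$\pi_{jl}:=\mathbb P(j,l\in T)\ge\frac{\theta^2}{2m^2}.$$

The contribution of weak pairs to $F$ equals
$$\mathbb E_T\sum_{\substack{j,l\in T\\(j,l)\text{ weak}}}u_jv_l\,\frac{K_{jl}(z_j,z_l)}{\pi_{jl}}.$$
For fixed $T$, these kernels satisfy the assumptions of Step 2 up to an absolute factor. Step 2 and Minkowski's inequality complete the proof. ∎

## References

Abdalla, P. and Zhivotovskiy, N. Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494, 2022.

Adamczak, R. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, 20, 2015.

Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. Moment inequalities for functions of independent random variables. *Annals of Probability*, 33(2):514–560, 2005.

Cai, T., Liu, W., and Luo, X. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106(494):594–607, 2011.

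Chen, Y., Caramanis, C., and Mannor, S. Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725, 2013.

Götze, F., Sambale, H., and Sinulis, A. Higher order concentration for functions of weakly dependent random variables. *Electronic Journal of Probability*, 24, 2019.

Han, F. and Liu, H. Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli*, 23(1):23–57, 2017.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Ke, Y., Minsker, S., Ren, Z., Sun, Q., and Zhou, W.-X. User-friendly covariance estimation for heavy-tailed distributions. *Statistical Science*, 34(3):454–471, 2019.

Koltchinskii, V. and Lounici, K. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133, 2017.

Loh, P.-L. and Tan, X. L. High-dimensional robust precision matrix estimation: Cellwise corruption under $\epsilon$-contamination. *Electronic Journal of Statistics*, 12(1):1429–1467, 2018.

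Marcus, A. W., Spielman, D. A., and Srivastava, N. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.

Minasyan, A. and Zhivotovskiy, N. Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. arXiv:2301.09024, 2023.

Mitra, R. and Zhang, C.-H. Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195, 2014.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62(318):626–633, 1967.

Wang, L. and Gu, Q. Robust Gaussian graphical model estimation with arbitrary corruption. In *Proceedings of the 34th International Conference on Machine Learning*, PMLR 70, 2017.

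Wegkamp, M. and Zhao, Y. Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli*, 22(2):1184–1226, 2016.
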